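# Measuring quantum relative entropy in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Cramér–Rao type bound for the relative entropy $D(\rho\|\sigma)$, with $\sigma$ known, can be attained on an infinite-dimensional system. We give a necessary and sufficient condition on the eigenvalues of $\sigma$. It holds for the thermal state of one harmonic oscillator and fails for two. When it fails, no estimator has error of order $n^{-1/2}$ at all states with finite relative varentropy. Hayashi's Schur transform estimator attains the bound exactly when the eigenvalues of $\rho$ are $o(k^{-3})$. For one oscillator, collective measurements are necessary, although only one real parameter is estimated.

## 1 Introduction

When $\sigma$ is a thermal state, $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ is the excess free energy of $\rho$ in units of the temperature. Suppose that $\sigma$ is known and that this number is to be estimated from $n$ copies of $\rho$. For a $d$-dimensional system, Hayashi [1] identified the Cramér–Rao type bound with the relative varentropy
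$$V(\rho\|\sigma)=\operatorname{Tr}\rho\big(\log\rho-\log\sigma-D(\rho\|\sigma)\big)^2 .$$
From the Schur transform he built an estimator whose root mean square error is at most $\sqrt{V/n}+O(d^2\log n/n)$. For fixed $d$, adaptive measurements on single copies reach the same leading term [2, 3].

The dimension occurs in Hayashi's error bound, but it does not occur in his estimator. The estimator is still defined for an optical mode, where the finite-size term above is infinite. Does it still attain the bound there? More generally, for which $\sigma$ can any estimator attain it?

The paper [4] developed quantum Cramér–Rao bounds in arbitrary dimension and obtained $V$ for this problem, but it asserted attainability only in finite dimension. The papers [5, 6] contain later work on efficiency. For the von Neumann entropy in dimension $d$, the paper [7] analyzed Schur sampling, and the sample complexity is now known up to constant factors by the upper bound of [8] and the lower bound of [9]; see also [10]. Classically, information bounds can be unattainable in infinite-dimensional models [11], and entropy estimators on a countable alphabet can converge arbitrarily slowly [12]. To our knowledge, no earlier work determines the states $\sigma$ for which the quantum bound is attainable.

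We answer the question in three steps. Let $e^{-h_k}$ and $p_k$ be the eigenvalues of $\sigma$ and $\rho$ in decreasing order.

First, we give a finite-size bound for Hayashi's estimator that contains no dimension. We show that this estimator attains $V$ if and only if $p_k=o(k^{-3})$. For one oscillator, this follows from $V<\infty$.

Second, we prove our main result. Some estimator attains $V$ at all states with $\operatorname{Tr}\rho(\log\sigma)^2<\infty$ if and only if
$$\Gamma(\sigma):=\sup_{K\ge3}\ \frac1{(\log K)^4}\sum_{K\le k\le K\log K}\frac{k}{h_k^2}<\infty. \tag{1}$$
The boundary thus lies at $h_k\asymp k\sqrt{\log\log k}/(\log k)^2$. To reach it, we construct an estimator that works with nested compressions of $\rho$ to high-energy subspaces.

Third, we show that the boundary for adaptive single-copy measurements lies at $h_k=k^{3/2+o(1)}$. For one oscillator, they cannot guarantee an error below $n^{-2/5-\epsilon}$. The finite-dimensional principle that one parameter needs no collective measurement therefore fails here, even in the exponent.

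Section 2 sets up the problem, and Sections 3–5 present the three results. The proofs are in the appendices.

## 2 Cramér–Rao type bound in infinite dimension

Let $\sigma=\sum_{k\ge1}e^{-h_k}|k\rangle\langle k|$ be a faithful state on a separable Hilbert space $\mathcal H$, with $h_1\le h_2\le\cdots$. We call $|k\rangle$ the $k$-th level. We put $H:=-\log\sigma$ and consider the model
$$\mathcal S_\sigma:=\{\rho:\operatorname{Tr}\rho H^2<\infty\}.$$
We write $\|X\|_\rho:=\|X\sqrt\rho\|_2$, and $\overline X:=\frac1n\sum_iX^{(i)}$ for the average over the copies. Logarithms of positive operators are taken on their supports. The letters $C,c$ denote positive constants independent of $n$.

The eigenvalues of a positive trace-class operator $A$ majorize its diagonal. Hence
$$\sum_kp_kh_k^2\le\operatorname{Tr}\rho H^2,\qquad \operatorname{Tr}\psi(A)\le\sum_k\psi(A_{kk}) \tag{2}$$
for concave $\psi\ge0$ with $\psi(0)=0$. Also, a distribution $P$ and a subnormalized distribution $P'$ satisfy $P\{\log(P'/P)>u\}\le e^{-u}$. This gives
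$$\|\log P\|_{L^2(P)}\le\|\log P'\|_{L^2(P)}+\sqrt2. \tag{3}$$

By (2) and (3), $\operatorname{Tr}\rho(\log\rho)^2$ and $V$ are finite on $\mathcal S_\sigma$. Suppose that $\operatorname{Tr}\sigma^\beta<\infty$ for some $\beta<1$, as in all our examples. Then $\mathcal S_\sigma$ is exactly the set on which $V$ is finite. Indeed, let $|e_i\rangle$ be the eigenvectors of $\rho$. Under the Nussbaum–Szkoła distribution $p_i|\langle e_i|k\rangle|^2$ [13], $V$ is the variance of $\log p_i+h_k$. The negative part of $\log p_i+\beta h_k$ has exponential tails, because $\mathbb E\,e^{-\log p_i-\beta h_k}\le\operatorname{Tr}\sigma^\beta$. Subtraction shows that $V<\infty$ implies $\mathbb E h_k^2<\infty$.

An estimator is a sequence of measurements on $\mathcal H^{\otimes n}$ with real outcomes $\hat D_n$. It may depend on $\sigma$ but not on $\rho$. It *attains the bound* at $\rho$ when its bias and mean square error satisfy
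$$\sqrt n\,(\mathbb E\hat D_n-D)\to0,\qquad n\operatorname{MSE}_n\to V.$$
It is *$\sqrt n$-consistent* at $\rho$ when $\sqrt n(\hat D_n-D)$ is bounded in probability, which is a weaker property.

Put $\Lambda:=\log\rho+H-D$, so that $\|\overline\Lambda\|_{\rho^{\otimes n}}^2=V/n$. When $\hat D_n$ is the outcome of an observable $Y$, we have
$$|\mathbb E\hat D_n-D|\le\Delta(Y),\qquad\Big|\sqrt{\operatorname{MSE}_n}-\sqrt{V/n}\Big|\le\Delta(Y),\qquad\Delta(Y):=\|Y-D-\overline\Lambda\|_{\rho^{\otimes n}}. \tag{4}$$

## 3 The Schur transform estimator

Schur duality gives $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$. Here $\lambda$ runs over the partitions of $n$, and $\mathcal V_\lambda$ is the irreducible space of the permutation group. Let $P_\lambda$ be the projection onto the summand $\lambda$. The estimate of [1] is the outcome of
$$X_n:=\overline H-\frac1n\sum_\lambda(\log\dim\mathcal V_\lambda)P_\lambda .$$
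Its finite-size term is controlled by the bosonic entropy function $g(x):=(x+1)\log(x+1)-x\log x$.

**Theorem 1.** *For every $\rho\in\mathcal S_\sigma$ and every $n$,*
$$\Delta(X_n)\le\frac1n\Big(\sqrt2+\sum_kk\,g\Big(\frac{np_k}k\Big)\Big)+\Big(\frac1n\sum_kp_k\log^2\Big(1+\frac k{np_k}\Big)\Big)^{1/2}. \tag{5}$$
*The estimator $X_n$ attains the bound at $\rho$ if and only if $p_k=o(k^{-3})$. It attains the bound on all of $\mathcal S_\sigma$ if and only if $\liminf_kh_k/k>0$.*

Appendix A contains the proof. One oscillator has $h_k\asymp k$, so it lies exactly on the boundary and is included.

**Remark.** Suppose that $\rho$ is promised to be diagonal in the basis $|k\rangle$, and replace $\dim\mathcal V_\lambda$ by the size of the observed type class. The same proof gives (5) with the explicit factors $k$ replaced by $1$. The resulting bound is $o(n^{-1/2})$ when $p_k=o(k^{-2})$. This holds on $\mathcal S_\sigma$ for two oscillators, where $h_k\asymp\sqrt k$. The failure for two oscillators in the next section is thus a quantum effect.

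## 4 Condition for attainability

**Theorem 2.** *The following conditions are equivalent.*

1. *Some estimator attains the bound at every $\rho\in\mathcal S_\sigma$.*
2. *Some estimator is $\sqrt n$-consistent at every $\rho\in\mathcal S_\sigma$.*
3. *$\Gamma(\sigma)<\infty$.*

No regularity of the sequence $h_k$ is assumed. No uniformity in $\rho$ is required either: when $\Gamma(\sigma)=\infty$, each estimator fails at one fixed state. For $h_k\asymp k^\gamma$, the condition is $\gamma\ge1$. For $h_k\asymp k(\log\log k)^\beta/(\log k)^2$, it is $\beta\ge1/2$.

We now describe an estimator that works whenever any estimator does. Let $L$ be odd, and let $T_L$ be the Chebyshev polynomial. For $x\in[0,1]$, define
$$Q_L(x):=\Big(\frac{T_L(\sqrt x/4)}{L\sqrt x/4}\Big)^4,\qquad e_L(x):=\int_0^1Q_L(v)\min(1,x/v)\,dv,\qquad f_L(x):=x\log x+e_L(x).$$
The function $Q_L$ is a polynomial with $Q_L(0)=1$, and $f_L''=(1-Q_L)/x$. Hence $f_L$ is a polynomial of degree less than $2L$ with $f_L(0)=0$. Its error $e_L$ is nondecreasing.

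Let $C_j$ be the average of the permutation operators of all $j$-cycles on $\mathcal H^{\otimes j}$. For a projection $\Pi$ and a polynomial $f(x)=\sum_{j\ge1}a_jx^j$ of degree at most $n$, put
$$G(f,\Pi):=\sum_ja_j\binom nj^{-1}\sum_{|S|=j}(\Pi^{\otimes j}C_j)_S,$$
where $S$ runs over sets of copies. This bounded observable has mean $\operatorname{Tr}f(\Pi\rho\Pi)$. Finally, put
$$\ell:=\log n,\qquad J:=\lceil3\log_2\ell\rceil,\qquad k_i:=2^i\lceil n^{1/4}\rceil\quad(0\le i\le J).$$
Let $\Pi_0:=I$, and for $i\ge1$ let $\Pi_i$ be the projection onto the levels $k>k_i$.

> **Protocol 1: Estimation by nested compressions**
>
> **Step 1.** Measure the level of each of $\lceil n^{3/4}\rceil$ copies. Let $\hat q_i$ be the fraction of outcomes above $k_i$, and put $\hat u_i:=\hat q_i+8^{-i}n^{-1/2}$.
>
> **Step 2.** Let $L_i$ be the least odd integer not below $c_0\ell(n/\hat u_i)^{1/4}$, where $c_0$ is a small absolute constant.
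>
> **Step 3.** On $n$ further copies, measure
> $$Y_n:=\overline H+\sum_{i=0}^{J-1}\big[G(f_{L_i},\Pi_i)-G(f_{L_i},\Pi_{i+1})\big]$$
> and output the result.

The protocol is defined for all large $n$. It uses $n+o(n)$ copies, so Step 1 does not affect attainability.

The reason for this construction is as follows. A compression of small trace can be treated with a polynomial of high degree at little cost in variance. Two consecutive compressions have interlacing spectra. Since $e_L$ is monotone, their approximation errors cancel except for $O(k_i)$ eigenvalues. Each energy scale can therefore use its own degree. Appendix B proves that the protocol attains the bound under (1), and Appendix C proves the converse.

**Remark.** The observables $G(f,I)$ and the kernel estimate in Proposition 4 come from Chen, Gao and Wang [8], who build on the quantum $U$-statistics of [14]. The converse uses moment matching, which is classical for entropy [15, 16] and was developed for quantum states in [9, 10]. A single hard block, as in the finite-dimensional problem, yields only the necessary condition $h_k\ge ck/(\log k)^2$. By Theorem 2, that condition is not sufficient. The nested compressions, and the simultaneous use of up to order $\log\log K$ blocks in the converse, give the exact criterion.

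## 5 Analysis of single-copy measurements

A *single-copy estimator* measures the copies one after another and keeps no quantum memory. Each measurement is an arbitrary POVM and may depend on all earlier outcomes.

**Theorem 3.**

*(a) Suppose that $\liminf_kh_k/k^\gamma=0$ for some $0<\gamma<3/2$, and let $\alpha>2\gamma/(3+2\gamma)$. For every single-copy estimator there is $\rho\in\mathcal S_\sigma$ such that*
$$\Pr\{|\hat D_n-D(\rho\|\sigma)|>n^{-\alpha}\}\ge1/4$$
*for infinitely many $n$. In particular, no such estimator is $\sqrt n$-consistent on $\mathcal S_\sigma$.*

*(b) If $\liminf_kh_k/k^\gamma>0$ for some $\gamma>3/2$, then a single-copy estimator attains the bound on $\mathcal S_\sigma$.*

Appendix D contains the proof. For one oscillator, part (a) applies to every $\alpha>2/5$. Part (b) combines the usual two-step method [2, 3] with the adaptive tomography of [17].

## 6 Discussion

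For thermal states with $h_k\asymp k^\gamma$, the three theorems give the following classification.

| Exponent | Examples | Attainability of $V$ on $\mathcal S_\sigma$ |
|---|---|---|
| $\gamma>3/2$ | particle in an interval | attained by single-copy measurements |
| $1\le\gamma<3/2$ | one oscillator; particle in a square | attained by $X_n$; collective measurements are necessary |
| $\gamma<1$ | two or more oscillators; particle in a cube | no estimator is $\sqrt n$-consistent |

The criteria for $X_n$ and for unrestricted measurements are exact. For single-copy measurements we have determined only the critical exponent, and the case $\gamma=3/2$ remains open. We have also not studied the time complexity of Protocol 1.

## Appendix A. Finite-size term: Proof of Theorem 1

We start from the identity used in [1]. Write $\rho^{\otimes n}=\bigoplus_\lambda\rho_\lambda\otimes I/\dim\mathcal V_\lambda$, and put $\rho_n:=\bigoplus_\lambda\rho_\lambda$. On the support of $\rho^{\otimes n}$,
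$$X_n-D-\overline\Lambda=-\frac1n\bigoplus_\lambda\log\rho_\lambda\otimes I.$$
The bias is therefore $S(\rho_n)/n$, where $S$ is the entropy, and $n\Delta(X_n)=\|\log\rho_n\|_{\rho_n}$.

The eigenvalues of $\rho_n$ are indexed by the semistandard tableaux $T$ with $n$ boxes. They equal
$$P(T)=\dim\mathcal V_{\lambda(T)}\prod_kp_k^{N_k(T)},$$
where $N_k(T)$ counts the letter $k$. By the Robinson–Schensted–Knuth correspondence [18], $P$ is the law of the insertion tableau of a word drawn from $p^{\otimes n}$. In particular, $(N_k)$ is multinomial.

**Proof of (5).** A tableau is determined by the numbers $N_{ik}$ of letters $k$ in row $i$, and $N_{ik}=0$ for $i>k$. Put $x_k:=np_k/k$. Let $P'(T)$ be the probability that independent geometric variables, indexed by $i\le k$ and with means $x_k$, take the values $N_{ik}$. Then $P'$ is subnormalized, and
$$-\log P'(T)=\sum_k\big[k\log(1+x_k)+N_k\log(1+1/x_k)\big].$$
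Under $P$, this variable has mean $\sum_kkg(x_k)$ and variance at most $n\sum_kp_k\log^2(1+1/x_k)$. Now (3) gives (5).

**Sufficiency.** Since $g$ is increasing,
$$\sum_kk\,g(a/k^4)\le2\sqrt a\int_0^\infty x\,g(x^{-4})\,dx=C\sqrt a.$$
If $p_k\le\epsilon k^{-3}$ for all large $k$, the first sum in (5) is thus at most $C\sqrt{\epsilon n}+O(\log n)$. The second sum tends to zero by dominated convergence, because $k\le1/p_k$. Hence $p_k=o(k^{-3})$ implies $\Delta(X_n)=o(n^{-1/2})$, and (4) applies.

**Necessity.** For $t>0$, put $q=q(t):=\sum_{p_k\le t}p_k$. The description of the eigenvalues above holds for any ordering of the alphabet. Order it so that the letters with $p_k\le t$ come first. These letters form a subtableau $T'$, which is the insertion tableau of the corresponding subword. Its size $N$ is binomial with parameters $n,q$.

An irreducible representation of the permutation group on $N$ letters has dimension at most $\sqrt{N!}$. Given $N$, each value of $T'$ therefore has probability at most $\sqrt{N!}\,(t/q)^N$. Jensen's inequality gives $\mathbb E[N\log N]\le nq\log(nq+1)$, so
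$$S(\rho_n)\ge\mathbb E\Big[N\log\frac qt-\frac N2\log N\Big]\ge\frac{nq}2\log\frac{q^2}{t^2(nq+1)}. \tag{6}$$

If $q(t)=o(t^{2/3})$, there are $o(t^{-1/3})$ eigenvalues in $(t/2,t]$, and a dyadic sum gives $p_k=o(k^{-3})$. So if $p_k$ is not $o(k^{-3})$, we have $q\ge ct^{2/3}$ along a sequence $t\to0$. Choose $n=\lfloor q/(4t^2)\rfloor$. Then $nq\to\infty$, and (6) gives
$$\frac{S(\rho_n)}{\sqrt n}\ge\frac{\log2}2\,q\sqrt n\ge c'\frac{q^{3/2}}t\ge c''>0.$$
Thus the bias is not $o(n^{-1/2})$.

**The condition on $\sigma$.** If $h_k\ge ck$, then (2) gives $\sum_kk^2p_k<\infty$. Since $p_k$ is monotone, $k^3p_k\to0$. Otherwise, choose increasing $K_i$ with $h_{K_i}\le2^{-i}K_i$. The state proportional to $\sum_iK_i^{-3}\sum_{k\le K_i}|k\rangle\langle k|$ belongs to $\mathcal S_\sigma$ and has $p_{K_i}\ge cK_i^{-3}$. ∎

## Appendix B. Evaluation of Protocol 1: Direct part of Theorem 2

### B.1 Preparation

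**Proposition 4** ([14]; [8, Lemmas 4.1–4.3]). *Let $f$ be a real polynomial of degree at most $n$ with $f(0)=0$. Put $A=\Pi\rho\Pi$ and $B=\Pi f'(A)\Pi$. Then*
$$G(f,\Pi)=\operatorname{Tr}f(A)+(\overline B-\operatorname{Tr}\rho B)+G',\qquad\|G'\|_{\rho^{\otimes n}}^2\le\sum_{j=2}^{\deg f}\binom nj^{-1}\operatorname{Tr}A^{\otimes j}B_j^2. \tag{7}$$
*Here $B_j=\frac1{j!}\mathbb E_t\big[f^{(j)}(\sum_at_aA^{(a)})\big]C_j$, with $t$ uniform on the probability simplex. If $|f^{(j)}(x)|\le M\max(x,\delta)^{-j/2}$ on $[0,1]$, then*
$$\operatorname{Tr}A^{\otimes j}B_j^2\le\frac{2^jM^2(s_\delta+j)^j}{(j!)^2(j-1)!},\qquad s_\delta:=\operatorname{Tr}\min(1,A/\delta). \tag{8}$$

The paper [8] states this for $\Pi=I$ in finite dimension, with $s_\delta(s_\delta+1)\cdots(s_\delta+j-1)$ in place of $(s_\delta+j)^j$. The form above follows from theirs. Equation (7) is the Hoeffding decomposition, and the partial traces of $\Pi^{\otimes j}C_j$ against $\rho$ are those of $C_j$ against $A$ on the range of $\Pi$. For (8), apply their bound to the state $A\oplus(1-\operatorname{Tr}A)$. This adds nonnegative terms on the left and adds at most $1$ to $s_\delta$. Both sides of (8) are continuous in the trace norm, so it extends to infinite dimension.

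For odd $L$ we have $T_L(y)=\pm\sin(L\arcsin y)$. Thus $0\le Q_L(x)\le\min\{1,(16/(L^2x))^2\}$ on $[0,1]$. Integration gives
$$0\le e_L(x)\le32/L^2,\qquad0\le e_L'(x)\le8(L^2x)^{-1/4}. \tag{9}$$

**Lemma 5.** *Suppose that $4L\le n$ and that $s_\delta\le m+q/\delta$ for all $\delta>0$. For $f=f_L$, the remainder in (7) satisfies*
$$\|G'\|_{\rho^{\otimes n}}\le L^{-2}\exp\Big(C_1\Big[L\sqrt{m/n}+L(q/n)^{1/4}+L^2/n\Big]\Big)$$
*with an absolute constant $C_1$.*

*Proof.* For complex $|y|\le3/4$, we have $|T_L(y)|\le e^{2L|\operatorname{Im}y|}$. Hence
$$|Q_L(w^2)|\le(4/(L|w|))^4e^{2L|\operatorname{Im}w|}\qquad(|w|\le3).$$
Let $2\le j<2L$, $\delta=j^2/L^2$, $x\in[0,1]$, and $\mu=\max(x,\delta)$. We claim that $|f_L''(z)|\le C^j/\mu$ on the disc $|z-x|\le\sqrt{\delta\mu}/2$. If $x\ge\delta$, the claim holds because $|z|\ge x/2$ and $|\operatorname{Im}\sqrt z|\le\sqrt\delta/2$ on this disc. If $x<\delta$, it follows from the maximum principle on $|z|\le2\delta$.

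Cauchy's estimate now gives $|f_L^{(j)}(x)|\le C^jL^{j-2}\mu^{-j/2}$. By (7) and (8),
$$\|G'\|_{\rho^{\otimes n}}^2\le L^{-4}\sum_{j\ge2}\Big[\Big(\frac{CL^2m}{nj^2}\Big)^j+\Big(\frac{CL^4q}{nj^4}\Big)^j+\Big(\frac{CL^2}{nj}\Big)^j\Big].$$
Apply $\sum_{j\ge1}(a/j)^{\nu j}\le e^{\nu a}-1$ with $\nu=2,4,1$. ∎

### B.2 Proof that condition 3 implies condition 1

Fix $\rho\in\mathcal S_\sigma$. Monotonicity of $h_k$ gives
$$\frac{K^2}{h_K^2}\le4\sum_{K/2<k\le K}\frac k{h_k^2}. \tag{10}$$
So (1) implies $h_k\ge ck/\log^2(k+1)$. Together with the Cauchy–Schwarz inequality, this yields
$$\sum_k\frac{k^2\rho_{kk}}{\log^4(k+1)}<\infty,\qquad\sum_k\sqrt{\rho_{kk}}<\infty. \tag{11}$$

Put $A_i:=\Pi_i\rho\Pi_i$, $q_i:=\sum_{k>k_i}\rho_{kk}$, and $u_i:=q_i+8^{-i}n^{-1/2}$. By (11), $u_i=O(\ell^4n^{-1/2})$. Call the outcome of Step 1 *good* when $u_i/2\le\hat u_i\le2u_i$ for all $i$. Since $8^J=O(\ell^9)$, Bernstein's inequality bounds the probability of a bad outcome by $\exp(-n^{1/5})$ for large $n$. Every outcome gives $L_i=O(n^{3/8}\ell^{13/4})$, and a good outcome gives $L_i\ge cn^{3/8}$.

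We condition on a good outcome and evaluate the three parts of (7). All bounds below are uniform over good outcomes.

**The mean.** The terms $\operatorname{Tr}A_i\log A_i$ telescope, so
$$\mathbb EY_n-D=-\operatorname{Tr}A_J\log A_J+\sum_{i<J}\big[\operatorname{Tr}e_{L_i}(A_i)-\operatorname{Tr}e_{L_i}(A_{i+1})\big]. \tag{12}$$
By (2), (11), and $-x\log x\le3x\log k+k^{-3}$, the first term is $O(\ell^5/k_J^2)=o(n^{-1/2})$.

The operator $A_{i+1}$ is a compression of $A_i$ of codimension at most $2k_i$. Their decreasing eigenvalues therefore satisfy
$$\lambda_a(A_i)\ge\lambda_a(A_{i+1})\ge\lambda_{a+2k_i}(A_i).$$
Since $e_{L_i}$ is nondecreasing, (9) shows that the $i$-th bracket in (12) lies between $0$ and
$$64k_i/L_i^2\le Ck_i\sqrt{u_i}/(\sqrt n\,\ell^2).$$

Put $w_i:=q_i-q_{i+1}$ for $i<J$ and $w_J:=q_J$. Since $\sqrt{q_i}\le\sum_{j\ge i}\sqrt{w_j}$,
$$\sum_{i<J}k_i\sqrt{u_i}\le C+2\sum_{i\le J}k_i\sqrt{w_i}\le C+2\Big(\sum_{i\le J}\frac{k_i^2}{h_{k_i}^2}\Big)^{1/2}\Big(\sum_{k>k_0}h_k^2\rho_{kk}\Big)^{1/2}.$$
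For large $n$, four intervals of the form $[K,K\log K]$ cover $(k_0/2,k_J]$. By (1) and (10), the first square root is $O(\ell^2)$. The second tends to zero. Hence (12) is $o(n^{-1/2})$.

**The linear part.** Let $B_*$ be the signed sum of the $2J$ operators $B$ from (7). For any function $\psi$ on $(0,1]$,
$$\|\psi(A_i)\Pi_i\|_\rho^2=\operatorname{Tr}A_i\psi(A_i)^2.$$
We have $f_L'=1+\log+e_L'$, and the terms containing $1+\log$ telescope. Using (2), (9), (11), and $x(1+\log x)^2\le C\sqrt x$, we obtain
$$\|B_*-I-\log\rho\|_\rho\le C\Big(\sum_{k>k_J}\sqrt{\rho_{kk}}\Big)^{1/2}+C\sum_{i<J}L_i^{-1/2}\to0.$$
The centered average of $H+B_*$ thus differs from $\overline\Lambda$ by $o(n^{-1/2})$ in norm.

**The remainder.** By (2), Lemma 5 applies to both terms with index $i$. We take $q=q_i$, with $m=k_0$ for $i=0$ and $m=0$ otherwise. The bracket in that lemma is then at most $3c_0\ell+5$. With $c_0=1/(24C_1)$, the remainders have total norm $O(Jn^{-3/4}n^{1/8})=o(n^{-1/2})$.

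We have shown that $\Delta(Y_n)=o(n^{-1/2})$ for good outcomes. For arbitrary outcomes, the bracket in Lemma 5 is $O(\ell^5)$, and the same estimates give $\Delta(Y_n)\le\exp(C\ell^5)$. Bad outcomes therefore contribute $o(1/n)$ to both the bias and the mean square error. The assertion follows from (4). ∎

## Appendix C. Indistinguishable tails: Converse part of Theorem 2

Condition 1 implies condition 2 by Chebyshev's inequality. It remains to show that condition 2 fails when $\Gamma(\sigma)=\infty$.

### C.1 Reduction to a testing problem

For a positive matrix $A$, put
$$\mathsf P(A):=e^{-\operatorname{Tr}A}\bigoplus_{N\ge0}\frac{A^{\otimes N}}{N!}.$$
This state describes a Poisson number of copies of $A/\operatorname{Tr}A$. For known $B\ge0$, append the systems of $\mathsf P(B)$ and permute all systems at random. By the binomial expansion, this channel acts as
$$\mathsf P(A)\mapsto\mathsf P(A+B). \tag{13}$$

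The next lemma applies both to the class of all measurements and to the class of single-copy measurements. A single-copy measurement on $\mathsf P(A)$ may first read $N$. The passage to one fixed state follows the idea of [11, 12]. We write $o_P(r)$ for a variable whose ratio to $r$ tends to zero in probability.

**Lemma 6.** *Along a sequence $n\to\infty$, let $r=r_n$ satisfy $r\sqrt n\to\infty$. Let $\omega_\pm$ be random positive matrices on a finite set of levels whose least element tends to infinity. Assume the following.*

*(i) $\operatorname{Tr}\omega_\pm H^2=o_P(1)$.*

*(ii) $\operatorname{Tr}\omega_\pm=\bar q+o_P(r)$ and $\operatorname{Tr}\omega_\pm\log\omega_\pm=s_\pm+o_P(r)$, where $\bar q,s_\pm$ are deterministic and $|s_+-s_-|\ge6r$.*

*(iii) Measurements in the class distinguish $\mathbb E\mathsf P(3n\omega_+)$ from $\mathbb E\mathsf P(3n\omega_-)$ only with vanishing advantage.*

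*Then, for every estimator in the class, some $\rho\in\mathcal S_\sigma$ satisfies $\Pr\{|\hat D_n-D(\rho\|\sigma)|>r_n\}\ge1/4$ for infinitely many $n$.*

*Proof.* Fix a state $\rho_0$ supported on finitely many levels. For large $n$, it is orthogonal to $\omega=\omega_\pm$. Put $q=\operatorname{Tr}\omega$ and $\rho=(\rho_0+\omega)/(1+q)$. Let $H'$ be the part of $H$ on the levels carrying $\omega$. Then
$$D(\rho\|\sigma)=\frac{D(\rho_0\|\sigma)+\operatorname{Tr}\omega\log\omega}{1+q}-\log(1+q)+\operatorname{Tr}\rho H'. \tag{14}$$
For $q\le1$, we have $0\le-\operatorname{Tr}\omega\log\omega\le\operatorname{Tr}\omega H-q\log q$. Hence $\rho\to\rho_0$ and $D(\rho\|\sigma)\to D(\rho_0\|\sigma)$ as $\operatorname{Tr}\omega H^2\to0$. It also follows from (i) and (ii) that $r,\bar q,s_\pm\to0$.

The first two terms of (14) sum to $c_\pm+o_P(r)$, where $c_\pm$ are deterministic and $|c_+-c_-|\ge5r$. By (i), the last term can be estimated with error $o_P(r)$ by measuring $H'$ on $n$ copies.

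By (13), $\mathsf P(3n\omega)$ supplies $2n$ copies of $\rho$ with probability tending to one. Apply the estimator to $n$ of them, and subtract the estimate of $\operatorname{Tr}\rho H'$ obtained from the others. Suppose that the estimator has error at most $2r$ with probability at least $2/3$ under both signs. Then the nearer of $c_\pm$ identifies the sign with probability at least $2/3-o(1)$, contrary to (iii). So for every $\epsilon>0$ and all large $n$ in the sequence, there is a realization $\omega$ with
$$\operatorname{Tr}\omega H^2\le\epsilon,\qquad\Pr\nolimits_\rho\{|\hat D_n-D(\rho\|\sigma)|>2r_n\}\ge0.3.$$

Iterate this statement to obtain $n_1<n_2<\cdots$ and $\rho_i=(\rho_{i-1}+\omega_i)/(1+\operatorname{Tr}\omega_i)$. Choose $\epsilon_i\le2^{-i}$ so small that, for each $j$, all steps after the $j$-th change the state by at most $0.05/n_j$ in trace norm and change $D$ by at most $r_{n_j}$ in total. The limit $\rho$ belongs to $\mathcal S_\sigma$. It is block diagonal, and $\rho_i$ is its normalized restriction to the first blocks. Hence $D(\rho_i\|\sigma)\to D(\rho\|\sigma)$, and the conclusion holds at every $n_j$. ∎

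### C.2 Two lemmas on moment matching

The first lemma is an explicit form of the priors used in [15, 16].

**Lemma 7.** *For each $M\ge1$, there are probability measures $\mu_\pm$ on $[0,1]$ that have the same first $M$ moments, have mean at most $2/M^2$, and satisfy $\int\xi\log\xi\,d(\mu_+-\mu_-)\ge1/(125M^2)$.*

*Proof.* Put $\xi=\sin^2(\theta/2)$, and write $\langle\cdot\rangle$ for the average over the circle. The Fejér kernel $\phi=\sin^2(M\theta/2)/(M\xi)$ has Fourier coefficients $(1-|k|/M)_+$. Thus $2M/3\le\langle\phi^2\rangle\le M$.

Let $\mu_\pm$ be the law of $\xi$ under the density $(1\pm\cos3M\theta)\phi^2/\langle\phi^2\rangle$. For $j\le M$, the trigonometric polynomial $\xi^j\phi^2$ has degree less than $3M$. So both measures are normalized and their moments agree. The bound on the mean follows from $\xi\phi\le1/M$.

The series $\log\xi=-\log4-\sum_{k\ne0}e^{ik\theta}/|k|$ shows that $\xi\log\xi$ has $k$-th Fourier coefficient $1/(2k(k^2-1))$ for $k\ge2$. The coefficients of $\phi^2$ are nonnegative, are supported on $|k|<2M$, and sum to $M^2$. The difference of the integrals is therefore at least $\frac2M\cdot\frac{M^2}{2(5M)^3}$. ∎

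**Lemma 8.** *Let $u$ be a uniformly random unit vector in $\mathbb C^m$, and let $b=m/8$. Put $\Phi(x):=\mathbb E_u\mathsf P(bI+(x-b)uu^*)$. If random variables $x_\pm\in[0,2b]$ have the same first $M$ moments, then $\|\mathbb E\Phi(x_+)-\mathbb E\Phi(x_-)\|_1\le2^{2-M}$.*

*Proof.* The defining series makes $\Phi$ an entire function with values in the trace class. Direct summation gives
$$\operatorname{Tr}\big[\mathsf P(bI)^{-1}\mathsf P(bI+X)\mathsf P(bI+X')^*\big]=\exp(\operatorname{Tr}XX'^*/b).$$
Let $u'$ be an independent copy of $u$, so that $\mathbb E|u^*u'|^{2j}\le j!/m^j$. For complex $x$ with $|x-b|\le2b$, the Cauchy–Schwarz inequality gives
$$\|\Phi(x)\|_1^2\le\operatorname{Tr}\mathsf P(bI)^{-1}\Phi(x)\Phi(x)^*=\mathbb E\,e^{|x-b|^2|u^*u'|^2/b}\le\Big(1-\frac{|x-b|^2}{bm}\Big)^{-1}\le2.$$
By Cauchy's estimate, the Taylor polynomial of degree $M$ at $b$ approximates $\Phi$ on $[0,2b]$ within $\sqrt2\,2^{-M}$. This polynomial has the same expectation under both laws. ∎

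### C.3 Proof that condition 2 fails when $\Gamma(\sigma)=\infty$

**Choice of scales.** We have $\sum_{4d\le k<8d}k/h_k^2\le32d^2/h_{4d}^2$. Split the intervals in (1) into a bounded number of shorter ones. This gives a sequence $K\to\infty$ and sets $\mathcal J$ of powers of two in $[K,K\sqrt{\log K}]$ such that
$$\Sigma:=\sum_{d\in\mathcal J}\frac{d^2}{h_{4d}^2},\qquad\kappa:=\frac\Sigma{M^4}\to\infty,\qquad\text{where }M:=\lceil2\log_2K\rceil.$$
Discard the terms smaller than $\Sigma/(2|\mathcal J|)$, and keep the same notation. This at most halves $\Sigma$. The remaining values $h_{4d}^2$ differ by a factor $O(\log K\log\log K)$, which is less than $M^2$ for large $K$. Let $h$ be the least remaining $h_{4d}$. Define
$$m_d:=\lceil dh^2/h_{4d}^2\rceil,\qquad n:=\lceil h^4\Sigma\log\kappa\rceil,\qquad r:=\frac1{9000\,nM^2}\sum_{d\in\mathcal J}d\,m_d.$$
Then $d/M^2\le m_d\le d$ and $m_d\le2dh^2/h_{4d}^2$. Since $\sum_ddm_d\ge h^2\Sigma$, we have $r\sqrt n\ge c\sqrt{\kappa/\log\kappa}\to\infty$. Since $h\ge1$ and $h^2\Sigma\le\sum_dd^2$, we also have $\log n=O(\log K)$.

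**The two ensembles.** For $d\in\mathcal J$, put $b_d=m_d/8$. On the levels $2d<k\le4d$, take a matrix with Haar-random eigenvectors and the following eigenvalues:

- $m_d-1$ eigenvalues equal $b_d$;
- $d$ eigenvalues equal $2b_d\xi_1,\dots,2b_d\xi_d$, with independent $\xi_a\sim\mu_\pm$;
- the remaining eigenvalues vanish.

The blocks are independent. Let $A_\pm$ be their direct sum, and put $\omega_\pm=A_\pm/(3n)$. We check the hypotheses of Lemma 6.

(i) The block $d$ has expected trace at most $m_db_d+4db_d/M^2\le m_d^2$. Thus $\mathbb E\operatorname{Tr}\omega_\pm H^2\le4h^4\Sigma/(3n)\to0$.

(ii) The expected traces agree. By Lemma 7, the expectations of $\operatorname{Tr}\omega_\pm\log\omega_\pm$ differ by at least $6r$. Both traces are sums of independent terms, and their standard deviations are at most
$$\frac{C\log n}n\sum_d\sqrt d\,m_d\le\frac{C(\log K)^3}{\sqrt K}\,r=o(r).$$

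(iii) Change the laws of the variables $\xi_a$ from $\mu_+$ to $\mu_-$ one at a time. In the affected block, consider the $m_d$ coordinates consisting of the fixed eigenvalues $b_d$ and the eigenvalue $x$ being changed. Multiply the Haar unitary of the block on the right by an independent Haar unitary on these coordinates. This leaves the distribution unchanged.

Condition on everything except the new unitary and $x$. The whole matrix is then the sum of a fixed positive matrix and $b_dI+(x-b_d)uu^*$ on a fixed $m_d$-dimensional subspace. By (13) and Lemma 8, the change costs at most $2^{2-M}$ in trace norm. The total cost is $O(K\sqrt{\log K}\,2^{-M})\to0$.

Lemma 6 now excludes $\sqrt n$-consistency on $\mathcal S_\sigma$. ∎

## Appendix D. Single-copy measurements: Proof of Theorem 3

### D.1 Proof of part (a)

Choose $\delta\in(0,1)$ with $2\gamma/(3+2\gamma-\delta)<\min(\alpha,1/2)$, and fix an integer $M>6/\delta$. Constants may depend on $M$. Let $d\to\infty$ along a sequence with $h_{2d}=o(d^\gamma)$. Put $b=d^{2-\delta}$ and $n=\lceil bd^{1+2\gamma}\rceil$.

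**The two ensembles.** We work on the levels $d<k\le2d$. Let $W_1,\dots,W_M$ be independent Wishart matrices. Each is the average of $d$ matrices $vv^*$, where the vectors $v$ are independent standard complex Gaussians. For $\theta\in[0,\pi]$ and a small fixed $\eta\in(0,1)$, put
$$\xi_i(\theta):=2+\cos\frac{\theta+2\pi i}M,\qquad R_\theta:=\sum_{i=1}^M\xi_i(\theta)W_i,\qquad A_\theta:=b(I+\eta R_\theta).$$
Take $\omega_+=A_0/(3n)$ and $\omega_-=A_\pi/(3n)$. Their expected traces are of order $d^{-2\gamma}$, so hypothesis (i) of Lemma 6 holds.

The power sum $\sum_i\xi_i^j$ is independent of $\theta$ for $j<M$. For $j=M$, it equals a constant plus $M2^{1-M}\cos\theta$. The empirical spectral law of $R_\theta$ converges in probability, with all its moments, to the compactly supported law whose free cumulants are these power sums [19, Chapter 4]. The limits at $\theta=0$ and $\theta=\pi$ therefore have equal moments below order $M$ and different moments of order $M$.

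Put $\psi(y)=(1+y)\log(1+y)$. Its Taylor series shows that the two limits of $d^{-1}\operatorname{Tr}\psi(\eta R_\theta)$ differ by a nonzero multiple of $\eta^M$ plus $O(\eta^{M+1})$. Fix $\eta$ so that they differ. We have
$$\operatorname{Tr}\omega\log\omega=(\operatorname{Tr}\omega)\log\frac b{3n}+\frac b{3n}\operatorname{Tr}\psi(\eta R_\theta).$$
The traces $\operatorname{Tr}\omega_\pm$ have equal means and standard deviations $O(d^{-2\gamma-1})$. Hence (ii) holds with $r=cd^{-2\gamma}$. By the choice of $\delta$, $r\sqrt n\to\infty$, and $r>n^{-\alpha}$ for large $n$. It remains to prove (iii).

**Derivatives of the likelihood.** Fix a single-copy measurement on $\mathsf P(A)$, and condition on its auxiliary randomness. Every POVM on $\mathbb C^d$ has a density $O\ge0$ with $\operatorname{Tr}O=1$ with respect to its trace measure. So, with respect to a measure independent of $A$, the record of outcomes has density
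$$\mathcal L(A)=e^{-\operatorname{Tr}A}\prod_{t=1}^N\operatorname{Tr}O_tA.$$
Let $\partial$ be the matrix of differential operators $\partial_{ac}=\partial/\partial A_{ca}$, and let $\partial^j$ be its $j$-th matrix power. We claim that every $A\ge bI$ satisfies
$$\int\|\partial^M\mathcal L(A)\|\le Cd\,b^{-M/2}, \tag{15}$$
where the integral is over records and the norm is the operator norm.

Put
$$Z_t:=\frac{O_t}{\operatorname{Tr}O_tA},\qquad B:=\sum_tZ_t-I,\qquad\beta:=\max\Big(\|B\|,\Big\|\sum_tZ_t^2\Big\|^{1/2}\Big).$$
The first derivative of $\log\mathcal L$ is $B$. For $j\ge2$, its $j$-th derivative tensor is $(-1)^{j-1}(j-1)!\sum_tZ_t^{\otimes j}$. The chain rule therefore expresses $\partial^M\mathcal L/\mathcal L$ as a sum over partitions of $\{1,\dots,M\}$, with coefficients of total absolute value $M!$. Each term is an ordered product of $M$ matrices. A singleton contributes $B$. A larger block contributes $Z_t$ at each of its positions, with one common summation index $t$.

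Each term has norm at most $\beta^M$; related estimates for partition sums appear in [20]. To see this, give every larger block an auxiliary space with basis $|0\rangle,\dots,|N\rangle$. At its first, intermediate and last positions, use respectively
$$\sum_tZ_t\otimes|0\rangle\langle t|,\qquad\sum_tZ_t\otimes|t\rangle\langle t|,\qquad\sum_tZ_t\otimes|t\rangle\langle0|.$$
All three have norm at most $\beta$. The term is the compression of the resulting product to the auxiliary vectors $|0\rangle$. The left side of (15) is thus at most $M!\,\mathbb E_A\beta^M$.

We have $0\le Z_t\le I/b$. Given $N$ and the earlier outcomes, $Z_t$ has mean $I/\operatorname{Tr}A$, whichever POVM is chosen. Given $N$, the sum $\sum_t(Z_t-I/\operatorname{Tr}A)$ is therefore a martingale. Its increments have norm at most $1/b$, and its predictable variance is at most $\nu I$, where $\nu=N/(b\operatorname{Tr}A)$. The matrix Freedman inequality [21] bounds the probability that its norm exceeds $u$ by
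$$2d\exp\Big(-\frac{u^2/2}{\nu+u/(3b)}\Big).$$
Since $N$ is Poisson with mean $\operatorname{Tr}A\ge b\ge1$, we have $\mathbb E|N/\operatorname{Tr}A-1|^M\le Cb^{-M/2}$. Integrating the tail bound gives $\mathbb E_A\|B\|^M\le Cd\,b^{-M/2}$. Finally, $\sum_tZ_t^2\le(I+B)/b$. This proves (15).

**Interpolation.** Write $A_\theta=bI+\sum_{a=1}^{Md}x_a(\theta)v_av_a^*$, where $x_a,|\dot x_a|\le3b/d$. For a fixed record, Gaussian integration by parts gives
$$\mathbb E\,v_a^*(\partial^j\mathcal L)v_a=\mathbb E\operatorname{Tr}\partial^j\mathcal L+x_a\,\mathbb E\,v_a^*(\partial^{j+1}\mathcal L)v_a.$$
Apply this $M-1$ times to $\frac d{d\theta}\mathbb E\mathcal L(A_\theta)=\sum_a\dot x_a\mathbb E\,v_a^*(\partial\mathcal L)v_a$. The trace terms cancel, because $\sum_a\dot x_ax_a^{j-1}=0$ for $j<M$. Hence
$$\frac d{d\theta}\mathbb E\mathcal L(A_\theta)=\sum_a\dot x_ax_a^{M-1}\,\mathbb E\,v_a^*(\partial^M\mathcal L)v_a.$$
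By (15) and $\mathbb E\|v_a\|^2=d$,
$$\int|\mathbb E\mathcal L(A_0)-\mathbb E\mathcal L(A_\pi)|\le Cd^3(\sqrt b/d)^M=Cd^{3-\delta M/2}\to0.$$
This proves (iii), and Lemma 6 gives part (a). ∎

### D.2 Proof of part (b)

Let $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. By [17], adaptive single-copy measurements on $(d^3/\epsilon)\operatorname{polylog}(d/\epsilon)$ copies of a $d$-dimensional state give an estimate with $1-F\le\epsilon$, with probability at least $2/3$.

Put $d=\lceil n^{1/(3+2\gamma)}\rceil$. Test each of $\lceil n/\log n\rceil$ copies for lying in the first $d$ levels, and replace it by $|1\rangle$ if the test fails. The resulting state has fidelity $1-O(d^{-2\gamma})$ with $\rho$. Run the algorithm of [17] on $C\log n$ groups of these copies. Among the estimates, choose one whose median Bures distance to the others is least. Except with probability $n^{-2}$, this gives a state $\tau$ on the first $d$ levels with
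$$1-F(\rho,\tau)\le\epsilon_n:=n^{-2\gamma/(3+2\gamma)}\operatorname{polylog}n.$$
Put
$$\hat\rho:=\Big(1-\frac1n\Big)\tau+\frac1n\sum_k\frac{|k\rangle\langle k|}{k(k+1)}.$$
Measure $\log\hat\rho+H$ on each remaining copy, and output the average. Given $\hat\rho$, the bias is $-D(\rho\|\hat\rho)$. The standard deviation of one outcome differs from $\sqrt V$ by at most $\|\log\rho-\log\hat\rho\|_\rho$.

Let $\hat p_j,|\hat e_j\rangle$ be the eigenvalues and eigenvectors of $\hat\rho$, with $|\hat e_j\rangle=|j\rangle$ for $j>d$. Define
$$P(i,j)=p_i|\langle e_i|\hat e_j\rangle|^2,\qquad P'(i,j)=\hat p_j|\langle e_i|\hat e_j\rangle|^2,\qquad y=\log(p_i/\hat p_j).$$
Then $D(\rho\|\hat\rho)=\sum(Py-P+P')$ and $\|\log\rho-\log\hat\rho\|_\rho^2=\sum Py^2$. In both sums, each term is at most $C(1+y_+)^2(\sqrt P-\sqrt{P'})^2$.

We have $y\le\log(2n\max(j,d)^2)$. Hölder's inequality gives $F(\rho,\hat\rho)^2\le\operatorname{Tr}\sqrt\rho\sqrt{\hat\rho}$, so $\sum(\sqrt P-\sqrt{P'})^2\le4(1-F(\rho,\hat\rho))$. For terms with $j>n$ and $y>0$, use $(\sqrt P-\sqrt{P'})^2\le P$. Both sums are therefore at most
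$$C(\log n)^2\big(1-F(\rho,\hat\rho)\big)+C\sum_{j>n}\rho_{jj}(\log j)^2.$$
This is always $O(\log^2n)$. When the first stage succeeds, it is $O(\epsilon_n\log^2n)$, which is $o(n^{-1/2})$ because $\gamma>3/2$. Hence the estimator attains the bound. ∎

## References

[1] M. Hayashi, Measuring quantum relative entropy with finite-size effect, *Quantum* (2025); arXiv:2406.17299.

[2] J. Suzuki, Y. Yang, M. Hayashi, Quantum state estimation with nuisance parameters, arXiv:1911.02790.

[3] Y. Yang, G. Chiribella, M. Hayashi, Attaining the ultimate precision limit in quantum state estimation, arXiv:1802.07587.

[4] M. Tsang, F. Albarelli, A. Datta, Quantum semiparametric estimation, *Phys. Rev. X* 10, 031023 (2020).

[5] M. Tsang, Unified theory of classical and quantum semiparametric efficiency, arXiv:2607.21524.

[6] A. Dasgupta, N. A. Warsi, P. Chatterjee, Cramér–Rao efficiency and concentration bounds for quantum U-statistics, arXiv:2609.08745.

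[7] J. Acharya, I. Issa, N. V. Shende, A. B. Wagner, Measuring quantum entropy, arXiv:1711.00814.

[8] Z. Chen, M. Gao, Q. Wang, Optimal von Neumann entropy estimation, arXiv:2608.11151.

[9] Q. Wang, A unified complexity framework for quantum property testing, arXiv:2608.02600.

[10] M. Fanizza, R. O'Donnell, C. Wadhwa, Spectrum estimation is almost as hard as tomography, arXiv:2607.29680.

[11] Y. Ritov, P. J. Bickel, Achieving information bounds in non and semiparametric models, *Ann. Statist.* 18, 925 (1990).

[12] A. Antos, I. Kontoyiannis, Convergence properties of functional estimates for discrete distributions, *Random Structures Algorithms* 19, 163 (2001).

[13] M. Nussbaum, A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* 37, 1040 (2009).

[14] M. Guţă, C. Butucea, Quantum U-statistics, *J. Math. Phys.* 51, 102202 (2010).

[15] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inf. Theory* 62, 3702 (2016).

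[16] J. Jiao, K. Venkat, Y. Han, T. Weissman, Minimax estimation of functionals of discrete distributions, *IEEE Trans. Inf. Theory* 61, 2835 (2015).

[17] S. Chen, B. Huang, J. Li, A. Liu, M. Sellke, When does adaptivity help for quantum state learning?, *Proc. FOCS* (2023).

[18] W. Fulton, *Young Tableaux*, Cambridge University Press (1997).

[19] F. Hiai, D. Petz, *The Semicircle Law, Free Random Variables and Entropy*, American Mathematical Society (2000).

[20] G. Pisier, An inequality for $p$-orthogonal sums in non-commutative $L_p$, *Illinois J. Math.* 44, 901 (2000).

[21] J. A. Tropp, Freedman's inequality for matrix martingales, *Electron. Commun. Probab.* 16, 262 (2011).
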